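# The Optimal Approximation Factor For Training Softmax From Sampled Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models with many classes are trained by comparing each label with only $k$ of its $n$ negative classes. Lin, Liu and Lin showed that such a sample cannot give an unbiased estimate of softmax. Their theorem leaves open how much worse the trained model has to be. In this paper, we answer this question for all learners that inspect $k$ negatives per example, measuring the KL risk of the trained model against that of the best model in the class. Sampled softmax loses a factor of $n/k$ in the worst case. We determine the optimal factor exactly. With unlimited data it is within $1$ of $n/k^2$, so $\Theta(\sqrt n)$ negatives are necessary and sufficient for a constant factor. We also determine, up to polynomial factors, how much data each approximation factor requires. With $T$ examples the optimal factor is $(1+o(1))\,n/(k\log T)$ over a wide range of parameters, and a constant factor is attainable from polynomially many examples if and only if $k=\Omega(n/\log n)$. The positive results rest on a decomposition of cross-entropy into $n$ proper losses, on which negative sampling acts by reweighting.

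## 1 Introduction

Language models, retrieval systems and recommenders are commonly trained with the cross-entropy loss. For classes $V=\{0,\ldots,n\}$, logits $y\in\mathbb R^{n+1}$ and a label $i$, this loss is

$$\mathrm{CE}(i,y)=-\log\mathrm{Softmax}(y)_i=\log\Big(1+\sum_{j\ne i}e^{y_j-y_i}\Big).\tag{1}$$

When $n$ is too large for all logits to be evaluated, one draws a set $S$ of $k$ negatives and minimizes the sampled softmax loss

$$\log\Big(1+\sum_{j\in S}e^{y_j-y_i}\Big).\tag{2}$$

The gradient of (2) is a biased estimate of the gradient of (1). Lin, Liu and Lin [13] proved that changing the formula cannot remove the bias: if $k<n$, no function of the sampled logits has softmax as its expectation.

Unbiasedness was wanted because it would make sampled training return the same model as full training. We therefore ask about the returned model directly. Let $R(h)$ be the average KL divergence between the true label distribution and the prediction of a model $h$. Given enough data, full training attains $\mathrm{OPT}=\min_hR(h)$. What is the smallest $\rho$ for which some method using $k$ negatives guarantees

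$$R(\hat h)\le\rho\cdot\mathrm{OPT}+o(1)\tag{3}$$

for every data distribution and every model class?

For sampled softmax the factor is $n/k$, and no loss that is monotone in the negative logits does better (Appendix B). We show that the true limit is different.

- With unlimited data, the optimal factor is an explicit number $\rho_k$ satisfying $n/k^2-1\le\rho_k\le\coth^2(k/\sqrt n)$. A single loss attains it, and no learner improves on it, even with adaptive sampling and unlimited memory. For $n=10^6$ and $k=3000$, it is below $1.01$, while $n/k$ is about $333$.
- With $T$ examples, the optimal factor is $(1+o(1))\,n/(k\log T)$ whenever $\log n\ll\log T\ll\min(k,n/k)$.

Thus, once $k\gg\sqrt n$, bias alone forces almost no loss in model quality. The obstacle is statistical: in the range above, improving on sampled softmax by a factor $u$ takes $e^{(1+o(1))u}$ examples.

The main difficulty is that (3) concerns the KL divergence, which is the cross-entropy minus the entropy of the labels. Approximating (1) within a factor $\rho$ leaves an error of $\rho-1$ times that entropy, even when $\mathrm{OPT}=0$. To remove this error, we split (1) into $n$ losses and prove that each of them is minimized by the true label distribution.

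Section 2 reviews earlier work, and Section 3 gives the learning model and the theorems. Section 4 collects the tools, outlines the argument and carries it out. The appendices contain the remaining proofs. Table 1 lists the notation; all logarithms are natural.

Table 1: Notation

| Notation | Description |
|---|---|
| $V=\{0,\ldots,n\}$ | Set of classes, with $n\ge2$ |
| $k$, $T$ | Negatives per example, and number of examples |
| $\mathcal H$, $B$ | Model class, and bound on the absolute values of its logits |
| $R(h)$, $\mathrm{OPT}$ | KL risk of $h$, and its minimum over $\mathcal H$ |
| $v(U)=\sum_{j\in U}v_j$ | Sum of a vector over a set of classes |
| $\rho_d$, $\Lambda_d$ | Approximation factor and sample size scale at degree $d$ |
| $L_r$, $H_r$, $D_r$ | The $r$th components of cross-entropy, entropy and KL divergence |

## 2 Related Works

Three lines of research bear on our question.

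- **Measuring or reducing the bias.** Better sampling distributions reduce the bias of sampled softmax [1, 2], and [18] compares several approximations by the delta method. The result of [13] rules out zero bias at a fixed sample size. Exact samplers avoid it by reading a random number of logits, but must sometimes read all of them [26]. Methods with per-example state [8, 25] accumulate information over repeated visits to an example. Our lower bound applies to these methods when $k$ counts the distinct negatives seen over all visits.

- **Consistency of sampled losses.** Sampled softmax is consistent when the model class contains the truth [15, 14]. Other proper losses that use few classes are constructed in [6, 19]. For misspecified models with scores bounded by $M$, [5, Appendix A.3] bounds the gap between the sampled and full objectives by $O(e^{2M}/\sqrt k)$. Our population guarantee is multiplicative, holds for unbounded logits, and is optimal among all learners.

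- **Polynomial methods and extrapolation.** Our $\sqrt n$ threshold comes from the approximate degree of the OR function [16]. Our hard instances use its dual form, bounded indistinguishability [3]. How well larger samples distinguish such distributions is studied in [4, 10, 22, 23]. The Hahn polynomial analysis that we need appears in [22, 23], and closely related computations appear in [7, 24]. A logarithmic gain from extrapolation is familiar from the unseen species problem [17]. Signed combinations over sample sizes have been used to debias log-sum estimates [12], and losses weighted by rank go back to [21].

We claim no novelty for the polynomial lemmas of Section 4.1, or for representing softmax by a race of exponential clocks [11]. The new results are the properness of each component of cross-entropy and the optimal training guarantees that follow from it.

## 3 Problem Definition and Main Result

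A *problem* consists of a distribution over pairs $(x,i)$ and a finite class $\mathcal H$ of models $h:x\mapsto h(x)\in[-B,B]^{n+1}$. Writing $p_x$ for the law of the label $i$ given $x$, we set

$$R(h)=\mathbb E_x\,\mathrm{KL}\big(p_x\,\|\,\mathrm{Softmax}(h(x))\big),\qquad\mathrm{OPT}=\min_{h\in\mathcal H}R(h).$$

A *$k$-sampled learner* receives $T$ independent examples. For each example it sees the label and may inspect the label and at most $k$ other classes. Inspecting class $j$ reveals $h(x)_j$ for every $h\in\mathcal H$. As in [13], the input $x$ is accessible only through these logits. The learner may randomize, choose classes adaptively, return to earlier examples, and use unlimited time and memory. It outputs a model $\hat h\in\mathcal H$.

The answer involves two sequences. For $1\le d\le n$, let

$$\rho_d=\min\Big\{\max_{1\le r\le n}P(r):\ \deg P\le d,\ P(0)=0,\ P(r)\ge1\text{ for }1\le r\le n\Big\},\tag{4}$$

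where $P$ is a real polynomial and $r$ ranges over integers. For $0\le d\le k$, let

$$\Lambda_d=\prod_{j=0}^{d-1}\frac{(n-j)(k+2+j)}{(k-j)(n+2+j)}=\prod_{j=0}^{d-1}\Big(1+\frac{(2j+2)(n-k)}{(k-j)(n+2+j)}\Big),\tag{5}$$

and put $\Lambda_{k+1}=\infty$. We will see that $|\rho_d-n/d^2|\le1$, and that $\log\Lambda_d\sim d^2/k$ when $1\ll d\ll k\ll n$.

**Theorem 3.1.** *Let $1\le d\le k\le n$.*

*(a) There is a loss $\ell(i,S,y)$, depending only on $y_i$ and on the logits in a uniformly random set $S$ of $k$ negatives, with the following property. For every data distribution there is a constant $J_0$ such that every model of finite risk, bounded or not, satisfies*

$$R(h)\le\mathbb E\,\ell(i,S,h(x))-J_0\le\rho_d\,R(h).\tag{6}$$

*On every problem, the minimizer $\hat h$ of the average of $\ell$ over $T$ examples satisfies*

$$\mathbb E\,R(\hat h)\le\rho_d\,\mathrm{OPT}+\rho_d\big(2B+\log(k+1)\big)\sqrt{\frac{2(k+1)\Lambda_d\log|\mathcal H|}{T}}.\tag{7}$$

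*(b) Let $m\ge6$ be an integer, and suppose that $T\le\Lambda_{d+1}/(m^2(n+1)^2)$. For every $k$-sampled learner there is a problem with $|\mathcal H|=m$ and $B=m^2(1+2\log(mn))$ on which*

$$\mathbb E\,R(\hat h)\ge\Big(1-\frac6m\Big)\rho_d\,\mathrm{OPT}+1.\tag{8}$$

*This remains true if the learner may output any convex combination of the logits of the models.*

The two parts match. The factor $\rho_d$ is reached once $T$ exceeds $\Lambda_d$ by a polynomial factor, and it cannot be appreciably improved until $T$ is within a polynomial factor of $\Lambda_{d+1}$. The last sentence of (b) shows that the lower bound already holds for log-linear models with parameters in a simplex.

To state the consequences, call a factor $\rho$ *attainable* on a family of problems if some $k$-sampled learners satisfy $\mathbb E R(\hat h)\le\rho\,\mathrm{OPT}+o(1)$ uniformly over the family.

**Corollary 3.2.** *(i) Fix $n$ and $k$, and let $T\to\infty$. A factor $\rho$ is attainable for all fixed values of $B$ and $|\mathcal H|$ if and only if $\rho\ge\rho_k$.*

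*In the next two statements, let $n\to\infty$ and consider the problems with $B\le n$ and $\log|\mathcal H|\le n$.*

*(ii) Suppose that $\log n=o(\log T)$ and $\log T=o(\min(k,n/k))$. For every fixed $\gamma\in(0,1)$, the factor $(1+\gamma)\,n/(k\log T)$ is attainable and the factor $(1-\gamma)\,n/(k\log T)$ is not.*

*(iii) Some constant factor is attainable with $T=n^{O(1)}$ if and only if $k=\Omega(n/\log n)$.*

We now state the decomposition behind Theorem 3.1(a). Given positive weights $q=(q_j)_{j\in V}$, let $\xi_j$ be independent exponential variables with rates $q_j$. Let $A(s)=\{j:\xi_j\le s\}$ be the set of classes that have arrived by time $s$. For $1\le r\le n$, define

$$L_r(i,q)=\int_0^\infty\Pr\big(|A(s)|=r,\ i\notin A(s)\big)\frac{ds}{s},\qquad H_r(q)=\int_0^\infty\Pr\big(|A(s)|>r\big)\frac{ds}{s^2}.\tag{9}$$

The definition of $H_r$ also allows zero weights, whose classes never arrive.

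**Theorem 3.3.** *Let $q_j=e^{y_j}$. Then $\mathrm{CE}(i,y)=\sum_{r=1}^nL_r(i,q)$. For every probability vector $p$ on $V$, the numbers*

$$D_r(p,q)=\sum_ip_iL_r(i,q)-H_r(p)$$

*satisfy*

$$D_r(p,q)\ge0\quad\text{for every }r,\qquad\sum_{r=1}^nD_r(p,q)=\mathrm{KL}\big(p\,\|\,\mathrm{Softmax}(y)\big).\tag{10}$$

In particular, each $L_r$ is a proper loss: its expectation under $p$ is minimized when $\mathrm{Softmax}(y)=p$.

Theorem 3.1(b) covers every way of choosing negatives, so no sampling distribution helps in the worst case. A sampling distribution does help when it is known to cover the likely classes, in the following sense.

**Assumption 3.4.** For each $x$ we are given a sampling distribution $\pi_x$ on $V$. Both $p_x$ and $\mathrm{Softmax}(h(x))$, for every $h\in\mathcal H$, are at most $\kappa\pi_x$ in every coordinate.

Under this assumption, $\kappa$ takes the place of $n$, and the threshold with unlimited data becomes $\Theta(\sqrt\kappa)$ negatives.

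**Theorem 3.5.** *Under Assumption 3.4, there is a loss using $k$ independent draws from $\pi_x$ for which (6) holds on $\mathcal H$ with $2+1000\kappa/k^2$ in place of $\rho_d$. Conversely, let $\kappa\ge3$ be an integer and let $k<\kappa$. On problems with $\kappa$ classes that satisfy the assumption, no factor below $(\kappa-1)/k^2-1$ is attainable in the sense of Corollary 3.2(i).*

Corollary 3.2 and Theorem 3.5 are proved in Appendices D and E. Appendix A explains how to evaluate the loss. It also gives a version whose expectation is convex in the logits and whose factor is $1+O(n/d^2)$.

## 4 Main Proof

This section proves Theorems 3.3 and 3.1, after stating the tools and outlining how they are combined.

### 4.1 Preliminaries

The following lemmas are known or standard; see Section 2. Appendix C proves them in the form that we use.

**Lemma 4.1.** *For $0<\tau<1$ and $d\ge1$, there is a polynomial $f$ of degree $d$ with $f(0)=0$, with $0\le f\le1$ on $[0,\tau]$, and with $1\le f\le\coth^2(d\sqrt\tau)$ on $[\tau,1]$. Moreover, $1\le\rho_d\le n$ and*

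$$\frac n{d^2}-1\le\rho_d\le\coth^2\frac d{\sqrt n}\le\frac n{d^2}+1.$$

**Lemma 4.2.** *There are probability distributions $\mu,\nu$ on $\{0,\ldots,n\}$ whose moments agree up to order $d$, with $\mu(r\ge1)=1$ and $\nu(r\ge1)=1/\rho_d$.*

**Definition 4.3.** Suppose that $r$ of $n$ items are marked, and let $c$ be the number of marked items in a uniformly random subset of size $k$. For $g:\{0,\ldots,k\}\to\mathbb R$, put $(Kg)(r)=\mathbb E[g(c)]$. Norms and inner products refer to the uniform probability measures on $\{0,\ldots,k\}$ and $\{0,\ldots,n\}$, and $K^*$ is the adjoint of $K$.

If $r$ has density $f$ with respect to the uniform measure, then $c$ has density $K^*f$.

**Lemma 4.4.** *We have $K^*1=1$. For $d\le k$, the following hold.*

*(i) Every polynomial $P$ of degree at most $d$ equals $Kg$ for some $g$ with $\|g\|^2\le\Lambda_d\|P\|^2$.*

*(ii) If $f$ is orthogonal to all polynomials of degree at most $d$, then $\|K^*f\|^2\le\|f\|^2/\Lambda_{d+1}$.*

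### 4.2 Sketch of Proof for Theorem 3.1

The component $L_r$ charges the model while exactly $r$ negatives have arrived and the label has not. A sample reveals only how many of these $r$ negatives it contains, so sampling acts on the index $r$ through $K$. The proof has four steps.

1. We show that $L_r$ is the gradient of $H_r$ and that $H_r$ is concave. This gives $D_r\ge0$.
2. For each polynomial $P$ in (4), we construct an unbiased sampled estimator of $\sum_rP(r)L_r$. Its excess risk is $\sum_rP(r)D_r$, which Step 1 places between $\mathrm{KL}$ and $\rho_d\,\mathrm{KL}$.
3. Lemma 4.4(i) bounds the size of this estimator, and hence the number of examples that it needs.
4. For the lower bound, we let one model make large errors about $\rho_d$ times less often than the others. Lemmas 4.2 and 4.4(ii) arrange these errors so that the learner cannot tell which model it is.

### 4.3 Proof of Theorem 3.3

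*Proof.* Summing (9) over $r$ and applying Frullani's integral, we have

$$\sum_{r=1}^nL_r(i,q)=\int_0^\infty\big(e^{-sq_i}-e^{-sq(V)}\big)\frac{ds}s=\log\frac{q(V)}{q_i}=\mathrm{CE}(i,y).\tag{11}$$

Since $\Pr(|A(s)|>r)\le\min(1,s^2q(V)^2)$, the function $H_r$ is finite and continuous on the closed nonnegative orthant. Rescaling $s$ shows that it is homogeneous of degree one.

We differentiate $H_r$ twice at a positive $q$. The integrands that arise are bounded near $s=0$ and decay exponentially, locally uniformly in $q$, so we may differentiate under the integral. Conditioning on the classes other than $i$ gives

$$\frac{\partial}{\partial q_i}\Pr(|A(s)|>r)=s\Pr\big(|A(s)|=r,\ i\notin A(s)\big).$$

Together with Euler's identity for homogeneous functions, this yields

$$\frac{\partial H_r}{\partial q_i}=L_r(i,q),\qquad H_r(q)=\sum_iq_iL_r(i,q).\tag{12}$$

Differentiating again, we obtain for $j\ne i$

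$$\frac{\partial^2H_r}{\partial q_i^2}=-\int_0^\infty\Pr\big(|A(s)|=r,\ i\notin A(s)\big)\,ds,$$

$$\frac{\partial^2H_r}{\partial q_i\partial q_j}=\int_0^\infty\Big[\Pr\big(|A(s)|=r-1,\ i,j\notin A(s)\big)-\Pr\big(|A(s)|=r,\ i,j\notin A(s)\big)\Big]ds.$$

For a proper subset $A\subset V$, write $U=V\setminus A$. Let $\omega(A)=\int_0^\infty\Pr(A(s)=A)\,ds$ be the expected time that the race spends in state $A$. The last two formulas say that, for every $v\in\mathbb R^{n+1}$,

$$-v^\top\nabla^2H_r\,v=\sum_{|A|=r}\omega(A)\,v(U)^2+\sum_{|A|=r-1}\omega(A)\Big(\sum_{i\in U}v_i^2-v(U)^2\Big).\tag{13}$$

The second sum can be negative, so we combine it with the first. The race leaves a state $A$ at rate $q(U)$, and it enters $A$ from $A\setminus\{i\}$ at rate $q_i$. For a nonempty proper subset $A$, the probability of visiting $A$ therefore equals both sides of

$$\omega(A)\,q(U)=\sum_{i\in A}\omega(A\setminus\{i\})\,q_i.\tag{14}$$

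Substitute (14) into the first sum of (13), and index the terms by the smaller set. That sum becomes

$$\sum_{|A|=r-1}\omega(A)\sum_{i\in U}q_i\frac{(v(U)-v_i)^2}{q(U)-q_i}.$$

Here $|U|=n+2-r\ge2$, so the denominators are positive. Using $\sum_{i\in U}q_i=q(U)$, we get

$$-v^\top\nabla^2H_r\,v=\sum_{|A|=r-1}\omega(A)\sum_{i\in U}q_i\left[\frac{(v(U)-v_i)^2}{q(U)-q_i}+\frac{v_i^2}{q_i}-\frac{v(U)^2}{q(U)}\right].\tag{15}$$

Each bracket is nonnegative by the Cauchy–Schwarz inequality. Hence $H_r$ is concave on the positive orthant, and by continuity on its closure. Concavity and (12) now give

$$H_r(p)\le H_r(q)+\nabla H_r(q)\cdot(p-q)=\sum_ip_iL_r(i,q),$$

which is $D_r(p,q)\ge0$.

Finally, (11) and (12) give $\sum_rH_r(p)=\sum_ip_i\log(1/p_i)$ for positive probability vectors $p$. By continuity this holds for all $p$. Subtracting it from $\sum_ip_i\mathrm{CE}(i,y)$ proves the identity in (10). □

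### 4.4 Proof of Theorem 3.1

*Proof of (a).* Let $P$ attain (4), and choose $g$ with $Kg=P$ by Lemma 4.4(i). Then $g(0)=(Kg)(0)=0$, and

$$\max_c|g(c)|\le\sqrt{k+1}\,\|g\|\le\rho_d\sqrt{(k+1)\Lambda_d}.\tag{16}$$

With $q_j=e^{y_j}$, define

$$\ell(i,S,y)=\int_0^\infty\mathbb E\big[g(|A(s)\cap S|)\,\mathbf 1\{i\notin A(s)\}\big]\frac{ds}s.\tag{17}$$

Only the clocks in $S\cup\{i\}$ appear, so $\ell$ uses only the sampled logits. Applying (11) to these $k+1$ classes gives

$$|\ell(i,S,y)|\le\max_c|g(c)|\cdot\log\Big(1+\sum_{j\in S}e^{y_j-y_i}\Big).\tag{18}$$

In particular, $\ell$ is integrable for every model of finite risk.

Suppose that $A(s)$ has size $r$ and does not contain $i$. Then the average of $g(|A(s)\cap S|)$ over $S$ is $(Kg)(r)=P(r)$. Therefore,

$$\mathbb E_S\,\ell(i,S,y)=\sum_{r=1}^nP(r)L_r(i,q).\tag{19}$$

Put $J(h)=\mathbb E\,\ell(i,S,h(x))$ and $J_0=\mathbb E_x\sum_rP(r)H_r(p_x)$. By (19),

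$$J(h)-J_0=\mathbb E_x\sum_{r=1}^nP(r)\,D_r\big(p_x,e^{h(x)}\big).\tag{20}$$

Since $1\le P(r)\le\rho_d$, Theorem 3.3 gives (6).

Let $\hat J$ be the empirical average of $\ell$, with an independent set $S$ for each example, and let $h^*$ attain $\mathrm{OPT}$. From (6) and $\hat J(\hat h)\le\hat J(h^*)$,

$$R(\hat h)\le J(\hat h)-J_0\le\hat J(h^*)-J_0+\max_{h\in\mathcal H}\big(J(h)-\hat J(h)\big).$$

The expectation of $\hat J(h^*)-J_0$ is at most $\rho_d\,\mathrm{OPT}$. By (16) and (18), $|\ell|$ is at most

$$G=\rho_d\sqrt{(k+1)\Lambda_d}\,\big(2B+\log(k+1)\big).$$

Hoeffding's lemma bounds the expectation of the maximum by $G\sqrt{2\log|\mathcal H|/T}$. This proves (7). □

*Proof of (b).* Write $\rho=\rho_d$ and $\eta=1/(m\rho)$. Take $\mu,\nu$ from Lemma 4.2. Let $\mu',\nu'$ be their mixtures with the uniform distribution, in which the uniform distribution has weight $\eta$. Then

$$\mu'(r\ge1)\ge1-\frac1m,\qquad\nu'(r\ge1)\le\frac{1+1/m}{\rho}.\tag{21}$$

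**The problems.** An input is a pair $x=(z,A)$, consisting of a type $z\in\{1,\ldots,m\}$ and a set $A\subseteq\{1,\ldots,n\}$. The label is always $0$. Let $b=2\log(mn)$ and $B=m^2(1+b)$. For a probability vector $w\in\mathbb R^m$, define

$$h_w(x)_0=0,\qquad h_w(x)_j=-b+Bw_z\mathbf 1\{j\in A\}\quad(1\le j\le n).$$

All these logits lie in $[-B,B]$. The class $\mathcal H$ consists of the $m$ models for which $w$ is a coordinate vector. We allow the learner to output any $h_w$.

For $t\in\{0,1,\ldots,m\}$, define a distribution $\mathbb P_t$ as follows. The type $z$ is uniform. The size of $A$ has law $\nu'$ if $z=t$, and law $\mu'$ otherwise. Given its size, $A$ is uniformly random. Under $\mathbb P_0$, all types behave alike.

**What the learner observes.** We may reveal the type of every example, and assume that exactly $k$ distinct negatives are inspected in each. Inspecting $j$ then reveals only the bit $\mathbf 1\{j\in A\}$.

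Fix the random seed of the learner. For each example, record its type and its $k$ bits in the order received. This record determines the whole run, including which classes were inspected. Any $k$ specified classes show a specified pattern with $c$ ones with probability $\Pr(c\mid z)/\binom kc$, where $c$ is the count of Definition 4.3 for $r=|A|$. Hence the probability of a record is the product over the examples of

$$\frac1m\cdot\frac{\Pr(c\mid z)}{\binom kc}.\tag{22}$$

This law depends on neither the inspection strategy nor the seed.

The function $f=(n+1)(\nu-\mu)$ is orthogonal to polynomials of degree at most $d$, and $\|f\|^2\le2(n+1)$. The densities of $c$ under $\nu'$ and $\mu'$ differ by $(1-\eta)K^*f$. Both are at least $\eta$, because $K^*1=1$. By Lemma 4.4(ii), the $\chi^2$ divergence between these two laws is at most $2(n+1)/(\eta\Lambda_{d+1})$, and so is their KL divergence.

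By (22), for $t\ge1$ the KL divergence of the record under $\mathbb P_t$ from the record under $\mathbb P_0$ is at most

$$\frac Tm\cdot\frac{2(n+1)}{\eta\Lambda_{d+1}}=\frac{2T(n+1)\rho}{\Lambda_{d+1}}\le\frac2{m^2},$$

where we used $\rho\le n$. By Pinsker's inequality, their total variation distance is at most $1/m$. Choose $t\ge1$ for which the output satisfies $\mathbb E_0[w_t]\le1/m$. Then

$$\mathbb E_t[w_t]\le2/m.\tag{23}$$

From now on, the data distribution is $\mathbb P_t$.

**Comparing the risks.** The label is deterministic, so the risk equals the expected cross-entropy. We always have $\mathrm{CE}(0,h_w(x))\ge Bw_z\mathbf 1\{A\ne\emptyset\}-b$. Keeping only the types $z\ne t$ and using (21) and (23), we get

$$\mathbb E\,R(\hat h)\ge\frac Bm\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)-b\ge\frac Bm\Big(1-\frac4m\Big)+1,\tag{24}$$

where the last step uses $b+1=B/m^2$.

Now consider the model with $w_t=1$. If $z=t$ and $A\ne\emptyset$, its loss is at most $\log(1+ne^{B-b})\le B$. Otherwise its loss is at most $ne^{-b}=1/(m^2n)\le B/(m^2\rho)$. By (21),

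$$\rho\,\mathrm{OPT}\le\frac Bm\Big(1+\frac2m\Big).\tag{25}$$

Since $(1-6/m)(1+2/m)\le1-4/m$, inequalities (24) and (25) imply (8). □

## 5 Conclusions

We determined how much model quality must be lost when each example is compared with only $k$ negatives. Bias cannot be removed, but about $\sqrt n$ negatives already give a proper loss whose excess risk is within a constant factor of the KL divergence. Taking advantage of this requires a great deal of data. With polynomially many examples, a constant factor needs $\Omega(n/\log n)$ negatives under any training method in our model.

These are worst-case results for learners that see inputs only through their logits and return a model from the given class or its convex hull. Larger gains at realistic sample sizes must use something more, such as a sampling distribution that covers the likely classes, or the inner-product structure of the logits.

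## A Using the Loss During Training

Write $\xi_j=E_j/q_j$, where the $E_j$ are independent standard exponential variables. For $j\in S$, let

$$u_j=\max\{0,\ y_j-y_i+\log(E_i/E_j)\},$$

and sort these values as $u_{(1)}\ge\cdots\ge u_{(k)}$. The integral of $\mathbf 1\{|A(s)\cap S|\ge c,\ i\notin A(s)\}$ against $ds/s$ is $u_{(c)}$. Hence (17) can be written as

$$\ell(i,S,y)=\mathbb E\sum_{c=1}^k\big(g(c)-g(c-1)\big)\,u_{(c)}.\tag{26}$$

The weights $g$ are computed once, from the linear program (4) and the linear system $Kg=P$. One draw of the noise and one sort then give an unbiased estimate of $\ell$.

The optimal loss need not be convex, but its expectation can be made convex at little cost.

**Proposition A.1.** *Theorem 3.1(a) holds, with $1+500n/d^2$ in place of $\rho_d$, for a loss whose expectation over $S$ is convex in $y$.*

*Proof.* Formula (26) also represents (19), with $P$ in place of $g$ and all negatives in place of $S$. Suppose that the increments $P(r)-P(r-1)$ are nonnegative and nonincreasing. Then this representation is an average of nonnegative combinations of the sums $u_{(1)}+\cdots+u_{(r)}$, each of which is convex in $y$. It therefore suffices to find such a $P$ of degree at most $d$ with $P(0)=0$, $P(1)=1$ and $P(n)\le1+500n/d^2$.

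For $d=1$, take $P(r)=r$, which gives the one-vs-each loss of [20]. For $d\ge2$, let $a=\lfloor(d+1)/3\rfloor\ge d/4$ and $\beta=n/a^2$. Define the Fejér polynomial $F$, of degree $a-1$, by

$$F(n\sin^2\theta)=\frac{\sin^2(a\theta)}{a^2\sin^2\theta}.$$

On $[0,n]$ we have $0\le F(s)\le\min(1,\beta/s)$. For $s\le\beta$ we may take $0\le a\theta\le\pi/2$, so $F(s)\ge4/\pi^2$. Thus $Z=\sum_{s=0}^nF(s)^3\ge(4/\pi^2)^3\beta$. Set

$$P(r)=\frac1Z\sum_{s=0}^n\min(r,s+1)F(s)^3.$$

Its increments $Z^{-1}\sum_{s=r-1}^nF(s)^3$ are nonnegative and nonincreasing. They also show that $P$ agrees on $\{0,\ldots,n\}$ with a polynomial of degree at most $3a-1\le d$. We have $P(0)=0$ and $P(1)=1$. Finally,

$$\sum_{s=1}^nsF(s)^3\le\beta\sum_{s=1}^nF(s)^2\le\beta\int_0^\infty\min(1,\beta/s)^2ds=2\beta^2,$$

so $P(n)\le1+2\beta^2/Z\le1+31\beta\le1+500n/d^2$. □

## B Sampled Softmax and Monotone Losses

Sampled softmax (2) is (17) with $g(c)=\mathbf 1\{c\ge1\}$. Its polynomial is $P(r)=1-\binom{n-r}k/\binom nk$, which lies in $[k/n,1]$ for $1\le r\le n$. By (20) and Theorem 3.3, every minimizer of its expectation has risk at most $(n/k)\,\mathrm{OPT}$.

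Now take any loss that is a function of the label's logit and $k$ uniformly sampled negative logits, and that is nondecreasing in each negative logit. Let the label always be $0$, with logit $0$. We consider two models whose negative logits are $0$ or $M>0$.

- Model $h_1$ gives logit $M$ to exactly one uniformly random negative.
- Model $h_2$ gives logit $M$ to all negatives on a fraction $k/n$ of the inputs, and to none on the others.

Let $\lambda_c$ be the average loss when $c$ sampled negatives have logit $M$. The expected losses of the two models are

$$\Big(1-\frac kn\Big)\lambda_0+\frac kn\lambda_1\qquad\text{and}\qquad\Big(1-\frac kn\Big)\lambda_0+\frac kn\lambda_k.$$

Monotonicity gives $\lambda_1\le\lambda_k$, so $h_1$ is a minimizer. However, $R(h_1)\ge M$ and $R(h_2)\le(k/n)M+\log(n+1)$. Letting $M\to\infty$ shows that the factor of this loss is at least $n/k$.

## C Proof of Lemmas

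### C.1 Proof of Lemma 4.1

*Proof.* Let $C_d$ be the Chebyshev polynomial of degree $d$. Put $\theta=2\,\mathrm{artanh}\sqrt\tau\ge2\sqrt\tau$, so that $\cosh\theta=(1+\tau)/(1-\tau)$, and define

$$f(t)=\frac{\cosh(d\theta)-C_d\big(\frac{1+\tau-2t}{1-\tau}\big)}{\cosh(d\theta)-1}.$$

On $[0,\tau]$, this polynomial increases from $0$ to $1$. On $[\tau,1]$, the argument of $C_d$ lies in $[-1,1]$, so $1\le f\le\coth^2(d\theta/2)\le\coth^2(d\sqrt\tau)$.

Taking $\tau=1/n$ and $P(r)=f(r/n)$ gives the displayed upper bounds, since $\coth^2u\le1+1/u^2$. Taking $P(r)=r$ gives $\rho_d\le n$, and $\rho_d\ge1$ holds by definition.

The lower bound follows the argument of [9, 16]. Let $P$ attain (4), and let $M=\max_{[0,n]}|P'|$. Since $P(1)-P(0)\ge1$, we have $M\ge1$. Every point of $[0,n]$ is within $1/2$ of an integer, so $-M/2\le P\le\rho_d+M/2$ on this interval. Markov's inequality for polynomials gives $M\le d^2(\rho_d+M)/n$, that is, $\rho_d\ge M(n/d^2-1)$. This proves the claim when $d^2\le n$, and the claim is trivial otherwise. □

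### C.2 Proof of Lemma 4.2

*Proof.* Problem (4) is the linear program of minimizing $z$ subject to $1\le P(r)\le z$ for $1\le r\le n$. It is feasible and bounded. By strong duality, there are $u_r,v_r\ge0$ such that

$$\sum_{r=1}^nu_r=\rho_d,\qquad\sum_{r=1}^nv_r=1,\qquad\sum_{r=1}^n(u_r-v_r)r^j=0\quad(1\le j\le d).$$

Take $\mu=u/\rho_d$ and $\nu=v/\rho_d+(1-1/\rho_d)\delta_0$. □

### C.3 Proof of Lemma 4.4

*Proof.* Draw $t$ uniformly from $[0,1]$, and then draw $n$ independent Bernoulli$(t)$ bits. Let $r$ be their sum and $c$ the sum of the first $k$. Both $r$ and $c$ are uniform, and $Kg=\mathbb E[g(c)\mid r]$. Hence $K^*f=\mathbb E[f(r)\mid c]$, and $K^*1=1$.

Write $x^{\underline j}$ and $x^{\overline j}$ for falling and rising factorials. For $0\le j\le k$,

$$\mathbb E[c^{\underline j}\mid r]=\frac{k^{\underline j}}{n^{\underline j}}\,r^{\underline j},\qquad\mathbb E[(r+1)^{\overline j}\mid c]=\frac{(n+2)^{\overline j}}{(k+2)^{\overline j}}\,(c+1)^{\overline j}.$$

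The first identity counts ordered tuples of marked items. The second follows from the tower property and the beta moments

$$\mathbb E[t^j\mid r,c]=\frac{(r+1)^{\overline j}}{(n+2)^{\overline j}},\qquad\mathbb E[t^j\mid c]=\frac{(c+1)^{\overline j}}{(k+2)^{\overline j}}.$$

Thus $K$ and $K^*$ preserve every degree $j\le k$, and $K^*K$ multiplies the leading coefficient in degree $j$ by $1/\Lambda_j$. Since $K^*K$ is self-adjoint, the orthonormal polynomials $\phi_0,\ldots,\phi_k$ on $\{0,\ldots,k\}$ are its eigenvectors, with eigenvalues $1/\Lambda_j$. It follows that $\psi_j=\sqrt{\Lambda_j}\,K\phi_j$ are orthonormal polynomials on $\{0,\ldots,n\}$, with $\deg\psi_j=j$. By (5), the sequence $\Lambda_j$ is nondecreasing.

For (i), write $P=\sum_{j\le d}\alpha_j\psi_j$ and take $g=\sum_{j\le d}\alpha_j\sqrt{\Lambda_j}\,\phi_j$. For (ii), Bessel's inequality gives

$$\|K^*f\|^2=\sum_{j=d+1}^k\frac{\langle f,\psi_j\rangle^2}{\Lambda_j}\le\frac{\|f\|^2}{\Lambda_{d+1}},$$

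where the sum is empty if $d=k$. □

## D Proof of Corollary 3.2

*Proof.* (i) Apply Theorem 3.1 with $d=k$. The additive term in (7) tends to zero. Part (b) holds for every $T$ and $m$, because $\Lambda_{k+1}=\infty$.

(ii) Fix $\alpha>0$ and let $d=\lfloor\alpha\sqrt{k\log T}\rfloor$. The assumptions give $d\to\infty$, $d=o(k)$, $d^2=o(n)$ and $k=o(n)$. By Lemma 4.1 and (5),

$$\rho_d\sim\frac n{\alpha^2k\log T},\qquad\log\Lambda_d\sim\log\Lambda_{d+1}\sim\frac{d^2}k\sim\alpha^2\log T.$$

Recall that $n=T^{o(1)}$. If $\alpha<1$, the additive term in (7) is at most $T^{(\alpha^2-1)/2+o(1)}$, which tends to zero. If $\alpha>1$, then for each fixed $m$ the hypothesis of part (b) eventually holds, and its problem eventually belongs to the family. Take $\alpha$ close to $1$ and $m$ large.

(iii) Suppose that $k=\Omega(n/\log n)$, and let $d=\lceil\sqrt n\rceil$. Then $\rho_d\le2$. Eventually $d\le k/2$, so (5) gives $\log\Lambda_d\le2d(d+1)/k=O(\log n)$. By (7), polynomially many examples suffice.

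Conversely, suppose that a constant factor $C\ge1$ is attainable with $T=n^{O(1)}$. Let $d=\lfloor\sqrt{n/(2C+1)}\rfloor$, so that $\rho_d\ge2C$, and take $m=12$. For large $n$ we must have $k>d$, since otherwise part (b) at degree $k$ gives a contradiction. Part (b) at degree $d$ then forces $\Lambda_{d+1}<144(n+1)^2T$, so $\log\Lambda_{d+1}=O(\log n)$.

If $k>n/2$, there is nothing to prove. Otherwise the $j$th factor in (5) is at least $1+(j+1)/(2k)$, and therefore

$$\log\Lambda_{d+1}\ge\sum_{j=0}^d\frac{j+1}{4k}\ge\frac{n}{8k(2C+1)}.$$

Hence $k=\Omega(n/\log n)$. □

## E Proof of Theorem 3.5

*Proof.* With $\kappa$ classes and uniform $\pi_x$, Assumption 3.4 always holds. The converse statement therefore follows from Corollary 3.2(i) and Lemma 4.1 with $n=\kappa-1$.

For the positive statement, fix $x$ and $h$. Write $\pi=\pi_x$, $p=p_x$ and $q=\mathrm{Softmax}(h(x))$, and let $\mathrm{KL}=\mathrm{KL}(p\|q)$. The densities $a=p/\pi$ and $b=q/\pi$ are at most $\kappa$ and have mean one under $\pi$. Assume for now that $p$ is positive.

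Given independent draws $X_1,X_2,\ldots$ from $\pi$, define

$$\ell_j=\log\Big(1+\sum_{l=1}^j\frac{b(X_l)}{b(i)}\Big).$$

The normalizing constant of $q$ cancels, so $\ell_j$ uses only sampled logits. Let $J_j(q)$ be its expectation when $i\sim p$.

**A continuous decomposition.** Below, $\mathbb E$ denotes expectation under $\pi$. Let $\varphi_b(s)=\mathbb E\,e^{-sb}$, and define $\varphi_a$ in the same way. Frullani's integral gives

$$J_j(q)=\int_0^\infty\mathbb E[ae^{-sb}]\,\big(1-\varphi_b(s)^j\big)\frac{ds}s.$$

For $t\in(0,1)$, define $s$ and $\sigma$ by $\varphi_b(s)=\varphi_a(\sigma)=1-t$. Changing variables to $t$ in both $J_j(q)$ and $J_j(p)$, we obtain

$$J_j(q)-J_j(p)=\int_0^1\big(1-(1-t)^j\big)\Delta(t)\,dt,\qquad\Delta(t)=\frac{\mathbb E[(\sigma a-sb)e^{-sb}]}{\sigma s\,\mathbb E[be^{-sb}]}.\tag{27}$$

Because $\varphi_a(\sigma)=\varphi_b(s)$, the numerator of $\Delta$ equals

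$$\mathbb E\big[e^{-\sigma a}-e^{-sb}+(\sigma a-sb)e^{-sb}\big].$$

By Taylor's theorem, this lies between $0$ and $\frac12\mathbb E(\sigma a-sb)^2$. In particular, $\Delta\ge0$.

As $j\to\infty$, the law of large numbers and bounded convergence give $J_j(q)-\log j\to-\mathbb E[a\log b]$, and similarly for $p$. Monotone convergence in (27) then gives

$$\int_0^1\Delta(t)\,dt=\mathrm{KL}.\tag{28}$$

**The mass near zero.** Let $t\le1/(2\kappa)$. On $[0,1]$ we have $u/2\le1-e^{-u}\le u$. Hence $1-\varphi_b(1/\kappa)\ge t$, which gives $s\le1/\kappa$ and then $t\le s\le2t$. The same bounds hold for $\sigma$. The denominator in (27) is therefore at least $t^2/e$.

On $[0,1/\kappa]$ we have $|\varphi_b'|\ge1/e$, so

$$|s-\sigma|\le e\,|\varphi_a(\sigma)-\varphi_b(\sigma)|\le e\,\sigma\,\mathbb E|a-b|.$$

Pinsker's inequality gives $(\mathbb E|a-b|)^2\le2\,\mathrm{KL}$. Also, $\mathbb E\,b^2\le\kappa$ and $\mathbb E(a-b)^2\le4\kappa\,\mathbb E(\sqrt a-\sqrt b)^2\le4\kappa\,\mathrm{KL}$. Thus

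$$\tfrac12\mathbb E(\sigma a-sb)^2\le\sigma^2\,\mathbb E(a-b)^2+(\sigma-s)^2\,\mathbb E\,b^2\le4t^2(4+2e^2)\,\kappa\,\mathrm{KL}.$$

It follows that $\Delta(t)\le250\kappa\,\mathrm{KL}$. With $\tau=1/(500\kappa)$, we get

$$\int_0^\tau\Delta(t)\,dt\le\frac{\mathrm{KL}}2.\tag{29}$$

**The loss.** Take the polynomial $f$ of Lemma 4.1 with this $\tau$ and degree $k$. Since $f(0)=0$, we can write $2f(t)=\sum_{j=1}^k\alpha_j(1-(1-t)^j)$. The coefficients depend only on $k$ and $\kappa$. Let $\ell=\sum_j\alpha_j\ell_j$. By (27), (28) and (29),

$$\mathrm{KL}\le\sum_{j=1}^k\alpha_j\big(J_j(q)-J_j(p)\big)\le2\coth^2(k\sqrt\tau)\,\mathrm{KL}\le\Big(2+\frac{1000\kappa}{k^2}\Big)\mathrm{KL}.$$

Every term extends continuously to probability vectors $p$ with zero coordinates. Replacing $p$ by $(1-\varepsilon)p+\varepsilon q$ and letting $\varepsilon\to0$ therefore removes the positivity assumption. Averaging over $x$, with $J_0=\mathbb E_x\sum_j\alpha_jJ_j(p_x)$, completes the proof. □
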